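\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hf}{\hat{f}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimum Estimation with Strategic Data Sources by Pricing Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, without calculus, of the theorem of Cai, Daskalakis and
Papadimitriou that the data sources of a well-behaved estimator can be induced to
exert the socially optimal efforts, in unique dominant strategies and at zero
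surplus. The proof rests on one observation: an error that depends on the noise
only through its variances is affine in each variance. If a source is charged for
variance at the corresponding rate, its objective coincides with the social one,
and the optimal effort is dominant simply because it is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Accurate data takes work to produce, and those who do the work are often not those
who benefit from the accuracy. Suppose that a Statistician wants to estimate an
unknown function $f$, and hires workers to measure it at points of her choice. A
worker who exerts effort $e$ delivers an unbiased measurement of variance
$\sigma(e)^2$. The Statistician sees neither the efforts nor $f$, so her payments
can depend only on the measurements.

The best she can hope for is the cost $\OPT$, error plus wages, that she would
incur if she could prescribe the efforts and reimburse them exactly. {\em Can she
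do as well when the workers choose for themselves?} Cai, Daskalakis and
Papadimitriou~\cite{CDP} proved that she can, in unique dominant strategies, for a
class of estimators that includes linear and polynomial regression.

Their mechanism pays worker $i$ a fee, minus $d_i$ times the squared distance
between his measurement and the value predicted from the other workers' data. The
central step of their proof is to find the rate $d_i$ by solving the worker's
problem. One differentiates his utility, solves the first-order condition at the
target effort $e_i$ to get
\begin{equation}\label{eq:old}
d_i=\frac{-1}{2\sigma_i(e_i)\sigma_i'(e_i)},
\end{equation}
and then appeals to convexity to see that the stationary point is a global optimum.

We keep the form of the payments and remove this step. {\em The worker's problem
need not be solved, because the Statistician already solved it when she computed
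$\OPT$.} The hypothesis of the theorem forces her error to be affine in each
worker's variance, so each unit of that variance costs her a fixed amount. If she
passes this cost on to the worker, the two of them minimize the same function of
his effort.

The original proof is about a page long, so the gain lies mostly in what the
argument no longer needs. It takes no derivative, and it establishes dominance
without using any property of $\sigma_i$; convexity serves only to exclude ties.
It also needs no separate treatment of the targets, allowed by the model, at
which~\eqref{eq:old} is undefined: kinks of $\sigma_i$, and endpoints where
$\sigma_i$ or $\sigma_i'$ vanishes. We return to this in
Section~\ref{sec:discussion}.

\subsection{Related Work}\label{sec:related}

The model, the theorem, its lower bound, and the leave-one-out payment together
with the computation of its mean are all due to~\cite{CDP}. That paper also
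considers {\em separable} estimators, whose error has the form
$\sum_i h_i\sigma_i^2$. It uses separability to compute the optimum by bipartite
matching, but not to analyze incentives. Farokhi, Shames and Cantoni~\cite{FSC}
study related contracts for the sample mean. Westenbroek, Dong, Ratliff and
Sastry~\cite{WDRS17,WDRS19} extend the model to competing buyers, assuming
separable estimators and smooth $\sigma_i$, and they too proceed through
first-order conditions.

The closest antecedent of our choice of $d_i$ is Equation~(25) of~\cite{WDRS17}.
For a single buyer it says that the best rate is the coefficient $h_i$, measured
in money. It is obtained there by differentiation, for separable estimators and
exponential $\sigma_i$. What we add is that {\em every} well-behaved estimator has
such a coefficient once the other variances are fixed, and that this makes the
first-order analysis unnecessary.

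\paragraph{Relation to Expected Utility Theory.}
We obtain the coefficient by mixing noise distributions. This device is borrowed
from utility theory, where it shows how restrictive it is for an expected utility
to depend only on mean and variance; see, e.g.,~\cite{Baron}.

\paragraph{Comparison to Groves Schemes.}
Making an agent bear the social consequences of his action is the principle behind
Groves schemes~\cite{Groves}, and behind selling the project to a risk-neutral
agent in contract theory~\cite[Chapter 14]{MWG}. The resemblance is noted
in~\cite{CDP}, where the underlying reasons are regarded as different. Our proof
derives the theorem from this very principle, even though the Statistician's loss
is never observed.

\section{Buying Data from Strategic Workers: the Model}\label{sec:model}

We recall the setting of~\cite{CDP}.

\begin{definition}[Estimator]
Let $\cH$ be a family of real functions on $\cD\subseteq\R^n$. An {\em estimator}
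maps a list of examples $(x_i,y_i)\in\cD\times\R$ to a function $\hf\in\cH$. It is
{\em well-defined with one example less} if, for every list on which it may be
used and every $i$, it also produces an output $\hf_{-i}$ when the $i$th example
is withheld.
\end{definition}

\begin{definition}[Strategic Worker]
Worker $i$ is described by a known, convex, strictly decreasing function
$\sigma_i:\cE\to\R_+$ on a set of efforts $\cE\subseteq\R_+$. Asked about a point
$x_i$, he picks an effort $t\in\cE$ and returns $y_i=f(x_i)+\epsilon_i$. The noise
$\epsilon_i$ has mean $0$ and variance $\sigma_i(t)^2$, and its distribution is
otherwise unknown. The noises of different workers are independent. A worker's
{\em utility} is his expected payment minus his effort.
\end{definition}

As usual for the domain of a convex function, $\cE$ is an interval; other sets are
treated in Section~\ref{sec:discussion}. Note that $\sigma_i^2$ is strictly convex,
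since $\sigma_i$ is nonnegative, convex and injective, and squaring is increasing
and strictly convex on $\R_+$.

\begin{definition}[Estimation with Strategic Workers (ESW)]
The Statistician is given an estimator, a set $\cW$ of workers for an unknown
$f\in\cH$, a weight $\eta>0$, and the distribution $F$ of an independent test
point $x^*$. A {\em solution} consists of a set $\cW'\subseteq\cW$ and, for each
$i\in\cW'$, a query $x_i$ and a payment $p_i$, which is a possibly randomized
function of all the examples. Her {\em objective} is to minimize
\begin{equation}\label{eq:objective}
\E\big[(\hf(x^*)-f(x^*))^2\big]+\eta\sum_{i\in\cW'}\E[p_i].
\end{equation}
\end{definition}

\subsection{Incentives}

A solution defines a game among the workers in $\cW'$, and the value
of~\eqref{eq:objective} depends on how they play it.

\begin{definition}[Unique Dominant Strategy Equilibrium]
Efforts $\vec e=(e_i)_{i\in\cW'}$ form a {\em unique dominant strategy
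equilibrium} if, for every $i$ and all efforts of the others, $e_i$ gives worker
$i$ strictly higher utility than any other effort.
\end{definition}

\begin{definition}[Individual Rationality]
Efforts $\vec e$ are {\em individually rational} if every worker has nonnegative
utility when they are played.
\end{definition}

\section{Pricing Variance: the Mechanism}\label{sec:main}

The theorem concerns the following class of estimators.

\begin{definition}[\cite{CDP}]\label{def:wb}
An estimator is {\em well-behaved} if there is a real-valued function $g$ with
\[
\E\big[(\hf(x^*)-f(x^*))^2\big]=g(\vec x,F,\vec\sigma)
\]
for all $f\in\cH$, all distributions $F$ of $x^*$, all queries $\vec x$ on which
the estimator is defined, and all $\vec\sigma$, whenever $y_i=f(x_i)+\epsilon_i$
and the $\epsilon_i$ are independent, with arbitrary distributions of mean $0$ and
variance $\sigma_i^2$.\footnote{We use this only for the given $F$ and for point
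masses $\delta_x$.}
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{CDP}}]\label{thm:main}
For every well-behaved estimator that is well-defined with one example less, there
is an algorithm producing a solution to ESW such that:
\begin{enumerate}
\item the solution has a unique dominant strategy equilibrium, which is
individually rational;
\item at this equilibrium the objective~\eqref{eq:objective} is optimal, and equals
\begin{equation}\label{eq:opt}
\OPT=\min_{\cW',\,(x_i,e_i)_{i\in\cW'}}
\Big(\E\big[(\hf(x^*)-f(x^*))^2\big]+\eta\sum_{i\in\cW'}e_i\Big),
\end{equation}
where the error is computed with each worker $i$ exerting effort $e_i$;
\item at this equilibrium every worker has utility $0$.
\end{enumerate}
\end{theorem}

We call the expression minimized in~\eqref{eq:opt} the {\em social cost}. By
Definition~\ref{def:wb} it does not depend on $f$. As in~\cite{CDP}, the statement
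presumes that the minimum is attained, and the algorithm begins by finding a
minimizer. Individual rationality says that $\E[p_i]\ge e_i$, so no solution has
objective below $\OPT$ at any individually rational efforts. It therefore suffices
to make the efforts of a minimizer uniquely dominant, with $\E[p_i]=e_i$ when they
are played.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a minimizer $\cW',(x_i,e_i)_{i\in\cW'}$ of the social cost, use its workers
and queries, and fix $i\in\cW'$.

\smallskip\noindent{\em The price.}
Let $L(v)$ be the mean square error when $\epsilon_i$ has variance $v$ and every
other worker $j$ exerts $e_j$. Choosing between two mean-zero noises by an
independent coin toss gives a mean-zero noise, and it averages both their
variances and the errors they cause:
\[
L\big(\lambda v+(1-\lambda)w\big)=\lambda L(v)+(1-\lambda)L(w)
\qquad(v,w\in\R_+,\ 0\le\lambda\le1).
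\]
So $L$ is affine on $\R_+$. Call its slope $\eta d_i$; then $d_i\ge0$ because
$L\ge0$. As a function of worker $i$'s effort $t$ alone, the social cost is thus a
constant plus $\eta$ times
\[
\varphi_i(t)=d_i\,\sigma_i(t)^2+t .
\]
Hence $e_i$ minimizes $\varphi_i$. It is the only minimizer, since $\varphi_i$ is
either strictly convex or equal to $t$.

\smallskip\noindent{\em The payment.}
Let $R_i=(y_i-\hf_{-i}(x_i))^2$. As $\epsilon_i$ has mean zero and is independent
of $\hf_{-i}$, under any efforts $\vec t$ we have
\[
\E[R_i]=\sigma_i(t_i)^2+
g\big(\vec x_{-i},\delta_{x_i},(\sigma_j(t_j))_{j\ne i}\big).
\]
Let $m_i$ be this known quantity at $\vec t=\vec e$, and pay
\[
p_i=e_i+d_i\,(m_i-R_i).
\]
Worker $i$'s utility is then $-\varphi_i(t_i)$ plus a term that does not involve
$t_i$, so $e_i$ is his unique best effort whatever the others do. At
$\vec t=\vec e$ we have $\E[p_i]=e_i$.
\end{proof}

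\subsection{The Computational Complexity of the Mechanism}\label{sec:complexity}

Given a minimizer of~\eqref{eq:opt}, each contract takes three evaluations of $g$:
two for $d_i=(L(2)-L(1))/\eta$ and one for $m_i$. Finding the minimizer is NP-hard
in general, as observed in~\cite{CDP}.

\paragraph{Starting from an Approximate Minimizer.}
Our proof uses the optimality of $\vec e$, but an approximate minimizer can be
handled with one extra pass. Assume that $\cE$ is closed and the $\sigma_i$ are
continuous, so that each $\varphi_i$ attains its minimum. Visit the workers once,
in any order. For worker $i$, compute $d_i$ from the current efforts of the others,
and replace $e_i$ by the minimizer of $\varphi_i$. No step increases the social
cost. At the end, keep the rates $d_i$ as they were computed, and evaluate the
$m_i$ at the final efforts. The second half of the proof needs only that each
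$e_i$ uniquely minimizes $\varphi_i$. So the equilibrium objective is at most the
social cost we started with.

\subsection{Discussion and Extensions}\label{sec:discussion}

If $e_i$ is an interior point at which $\sigma_i$ is differentiable, then
$\varphi_i'(e_i)=0$, and our rate agrees with~\eqref{eq:old}. In that case we have
a new proof for the same mechanism. Formula~\eqref{eq:old} has the merit of
applying to targets that are not optimal, which~\cite{CDP} exploit for objectives
other than that of Theorem~\ref{thm:main}.

However, no formula can apply to all targets. Take $\sigma_i(t)=1-t$ on $[0,1]$.
For every rate $d$, the function $d(1-t)^2+t$ is smaller just below $t=1$ than at
$t=1$, so no rate induces the effort $1$. A proof with these payments that covers
the whole model must therefore use optimality to rule out such targets. On the
first-order route this is an additional step. In our proof, optimality is what
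gives the incentives in the first place.

\paragraph{Non-separable estimators.}
The error need not be affine in all the variances jointly. For instance, estimate a
constant by the sample mean, adding $(y_1-y_2)(y_3-y_4)$ when there are exactly
four examples. This estimator is well-behaved, and on four examples of variances
$v_1,\dots,v_4$ its error is $\frac1{16}\sum_j v_j+(v_1+v_2)(v_3+v_4)$. The proof
covers such cases because $d_i$ is computed at the target efforts of the other
workers and then held fixed.

\paragraph{Arbitrary accuracy functions.}
Convexity and monotonicity were used only for the uniqueness of the minimizer of
$\varphi_i$. So for arbitrary $\sigma_i\ge0$ on an arbitrary set $\cE$, the same
payments make any optimal efforts a dominant strategy equilibrium, possibly with
ties, with zero surplus and objective $\OPT$.

\paragraph{Effort sets with gaps.}
Theorem~\ref{thm:main} also holds in full when $\cE$ is not an interval, with
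convexity understood for triples of points of $\cE$. We only have to break a tie
between $e_i$ and another minimizer $t$ of $\varphi_i$, should one occur. If
$\sigma_i(e_i)=0$, adding $1$ to $d_i$ does so. Otherwise, let $-s<0$ be the slope
of the chord of $\sigma_i$ between $e_i$ and $t$. The tie forces $d_i>0$, so
$\varphi_i$ is strictly convex and no point of $\cE$ lies strictly between $e_i$
and $t$. Hence $\sigma_i$ lies on or above the line of this chord, and for every
$u\in\cE\setminus\{e_i\}$,
\[
\sigma_i(u)^2-\sigma_i(e_i)^2
>2\sigma_i(e_i)\big(\sigma_i(u)-\sigma_i(e_i)\big)
\ge-2s\,\sigma_i(e_i)\,(u-e_i).
\]
Resetting $d_i$ to $1/(2s\,\sigma_i(e_i))$, the discrete analogue
of~\eqref{eq:old}, therefore makes $e_i$ the unique minimizer of $\varphi_i$, and
the second half of the proof applies unchanged.

\end{document}
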